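# LIMITS OF ENTROPY-BASED QUERY AUDITING AGAINST ADAPTIVE SUM QUERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A statistical database must answer aggregate queries without disclosing individual records. In Motgi's entropy-based approach, a set of queries is safe if its answers, averaged over the prior, carry less than a fraction $l_0$ of the entropy of each record. His algorithm works with an upper estimate of this disclosure, and the stated ideal is an auditor that answers exactly the safe queries. We show that this ideal fails against adaptively chosen SUM queries, and we measure the failure.

Let the $n$ records be independent fair bits, and put $m=l_0n$. If $m\ge41\log n$, a two-round adversary learns any chosen record with certainty, although every query set it can issue is safe. If $m\ge\log^{10}n$, it learns $\Omega(\min\{n,m\log m\})$ chosen records. If $l_0\log n\to\infty$, it learns $n-o(n)$ records. Among adversaries that ask SUM queries, in any number of rounds, this count is optimal up to a constant factor, and the first threshold is optimal up to a factor $O(\log\log n)$. For every fixed non-degenerate prior on finitely many integers, a chosen record can be learned with probability $1-o(1)$ already at $l_0=\mathrm{polylog}(n)/n$.

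## CHAPTER 1. INTRODUCTION

A statistical database holds private values $x_1,\dots,x_n$. A SUM query names a subset of them and asks for its total. An online auditor receives queries one at a time, and either answers exactly or denies.

Motgi [1] measures the partial disclosure of a query set $Q$ by the largest normalized mutual information $l_p(Q)$ between one record and the answers. His ENTROPY-AUDITING algorithm maintains an estimate $l_{\max}$, intended as an upper bound on $l_p$, and denies a query when the estimate would reach a threshold $l_0$. A tighter estimate lets more queries through. The natural way to improve the scheme is therefore to bring $l_{\max}$ closer to $l_p$.

We show that this route is closed, even to an auditor with unlimited computing power. For fair bits and constant $l_0$, an estimate that prevents the *certain* disclosure of a record must exceed $l_p$ by a factor $\Omega(n/\log n)$ on some set of SUM queries. The constant estimate 1, which denies everything, is already within a factor $2n$.

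The reason is that $l_p$ treats the queries as fixed in advance, while an online user chooses them after seeing earlier answers. Table 1.1 shows what this freedom is worth. For comparison, a fixed safe query set determines any given record with probability less than $l_0$.

**Table 1.1: Adaptive SUM queries against the ideal auditor, for $n$ independent fair bits**

| Value of $m=l_0n$ | What the best adversary learns |
|---|---|
| $m\le\log n/(20\log\log n)$ | $o(1)$ bits about each record |
| $m\ge41\log n$ | at least one chosen record, exactly |
| $m\ge\log^{10}n$ | $\Theta(\min\{n,m\log m\})$ records, exactly |
| $m=\omega(n/\log n)$ | $n-o(n)$ records, exactly |

The construction has two main ideas. The first is a *lock*: harmless parities tell the adversary which set of records has a sum that she knows, while the auditor counts that sum as noise. The second is a *network* that hides many records behind a few locked ones, with only a constant-factor loss in $l_p$.

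Chapter 2 reviews related work and Chapter 3 fixes the model. Chapters 4 and 5 present the lock and the network. Chapter 6 gives the converse bounds, Chapter 7 treats other priors, and Chapter 8 concludes. Detailed proofs are in the appendices.

## CHAPTER 2. RELATED WORK

### 2.1. Query Auditing

Kleinberg, Papadimitriou and Raghavan [2] showed that auditing Boolean sums for exact disclosure is intractable. Kenthapadi, Mishra and Nissim [3] showed that denials can leak, and introduced simulatable auditing, which Nabar et al. [4] extended. Their partial-disclosure auditors condition on the answers actually given, and our attacks do not apply to them. Our attacks involve no denials.

### 2.2. Reconstruction

Dinur and Nissim [5] reconstruct a database from noisy subset sums. With exact sums, $O(k/\log k)$ fixed queries determine $k$ bits [6, 7]. An entropy-based auditor stops such attacks, since a fixed query set that determines a record has $l_p=1$. The upper levels of our network adapt the recursive doubling idea of these coin-weighing designs.

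### 2.3. Adaptivity

It is known that adaptivity can increase leakage in general mechanisms. Boreale and Pampaloni [8, Example 4.4] give a mechanism in which one action points to the action that reveals the secret. In differential privacy, Regehr et al. [9] and Tran et al. [10] show that a filter which checks only the realized sequence of mechanisms can exceed its budget. The ideal entropy-based auditor is a filter of that kind.

These works do not cover exact subset sums of independent records, where the records themselves are the only noise and each of them must also pass the audit. We know of no earlier bounds on the cost of adaptivity under this measure.

## CHAPTER 3. PRELIMINARIES

### 3.1. Problem Specification

Except in Chapter 7, the records are independent fair bits, as in the running example of [1]. Any subset may be queried, and all queries are SUM queries. We write $\log$ for $\log_2$ and take $n$ sufficiently large.

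**Definition 1** ([1, Definitions 1 and 3]). *For a fixed query set $Q$ with answer vector $Q(x)$, let*
$$l_p(Q)=\max_i\frac{I(x_i;Q(x))}{H(x_i)}.$$
*Given $l_0\in(0,1]$, the set $Q$ is safe if $l_p(Q)<l_0$.*

Mutual information averages over the answers. Thus $l_p$ depends only on the queries and the prior, as does the estimate in [1, Algorithm 2]. Subsets of safe sets are safe.

**Definition 2.** *An auditor is compliant if its decisions depend only on the queries, earlier answers and its own coins, and the set of answered queries is always safe. The ideal auditor answers a query exactly when this set remains safe.*

Throughout, $m=l_0n$.

### 3.2. The Cost of a Shift

For distributions $P_0,P_1$, let
$$\Delta(P_0,P_1)=\frac12\sum_y\frac{(P_0(y)-P_1(y))^2}{P_0(y)+P_1(y)},$$
with $0/0=0$. This divergence is jointly convex and obeys data processing, and $\sqrt\Delta$ is a metric [11].

Suppose $b$ is a fair bit and $Y$ has law $P_b$ given $b$. Put $\mu=E[2b-1\mid Y]$. Then $\Delta=E\mu^2$, and the total variation distance is $E|\mu|$. The standard quadratic bounds on binary entropy give
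$$\Delta/2\le I(b;Y)\le\Delta.\tag{1}$$
We often use that $I(b;Y)\le I(b;Y\mid\Xi)$ whenever the side information $\Xi$ is independent of $b$.

For a random integer vector $Z$, define $\sigma(Z,\delta)=\Delta(Z,Z+\delta)$. Write $\mathrm{Bin}(k)$ for a sum of $k$ fresh fair bits.

**Lemma 1.**

(a) *The function $\sqrt{\sigma(Z,\cdot)}$ is even and subadditive. Adding independent noise to $Z$, or applying one linear map to both $Z$ and $\delta$, does not increase $\sigma$.*

(b) $\sigma(\mathrm{Bin}(k),1)=1/(k+1)$.

(c) *If $Z,Z'$ are independent linear functions of fair bits, then $\sigma(Z+Z',\delta+\delta')\le\sigma(Z,\delta)+\sigma(Z',\delta')$.*

(d) $\sigma(Z+\mathrm{Bin}(1)c,\delta)\le\frac12\sigma(Z,\delta+c)+\frac12\sigma(Z,\delta-c)$.

(e) $\sigma(Z+\mathrm{Bin}(3)c,c)\le\frac38\sigma(Z,2c)$.

The proof is in Appendix A.

A *block* is a set of records that every query either contains or avoids. Its records affect the answers only through their sum. By (1) and Lemma 1(b), a record in a block of size at least $B$ leaks at most $1/B$.

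## CHAPTER 4. DISCLOSING ONE RECORD

### 4.1. Revealing a Parity

Let $E$ be a set of records with sum $s$. A *triangle on $E$* takes three fresh blocks of size $B$, with sums $R=(R^1,R^2,R^3)$, and asks for
$$s+R^1+R^2,\qquad R^1+R^3,\qquad R^2+R^3.$$
The first answer plus the second minus the third is $s+2R^1$. With $\eta=(1,1,-1)$, it follows that the answers determine, and are determined by,
$$s\bmod2\qquad\text{and}\qquad\tilde R=R+\lfloor s/2\rfloor\eta.\tag{2}$$

### 4.2. The Lock

Let $\kappa$ be a record, and put $g=\lceil\log B\rceil+1$.

**Algorithm 1** Opening a lock on $\kappa$

1. For $j=1,\dots,g$, ask a triangle on a fresh pair $\{u_j,u'_j\}$. Obtain $\pi_j=u_j\oplus u'_j$ and $\tilde R_j=R_j+(1-\pi_j)u_j\eta$.
2. For $p\in\{0,1\}^g$, let $E(p)$ consist of $\kappa$, the first block of each triangle, and the records $u_j$ with $p_j=0$. Ask a triangle on $E(\pi)$.
3. Output the parity of the sum over $E(\pi)$ minus $\sum_j\tilde R_j^1$.

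The sum over $E(p)$ equals
$$\sum_j\tilde R^1_j+s',\qquad s'=\kappa+\sum_j(\pi_j-p_j)u_j.\tag{3}$$
For $p=\pi$ we have $s'=\kappa$, so the output is always correct. The lock uses $3(g+1)$ queries and $3(g+1)B+2g$ auxiliary records. Only one query depends on earlier answers.

**Lemma 2.** *Fix any $p$, and let $Y_p$ be the answers when Step 2 uses $E(p)$. Then $I(\kappa;Y_p)\le10/B$, and $I(y;Y_p\mid\kappa)\le10/B$ for every auxiliary record $y$.*

The proof is in Appendix B. Intuitively, the auditor tests the queries on a fresh database. There $\pi$ almost surely differs from $p$, so some $u_j$ in (3) masks $\kappa$.

Take $B=\lfloor n/(4\log n)\rfloor$. Then $g+1\le\log n$ and the lock fits in the database, which gives the following.

**Theorem 1.** *For independent fair bits, a deterministic polynomial-time adversary outputs $x_1$ on every database after at most $3\log n$ SUM queries, only one of which is adaptive. Every query set it can issue has $l_p<41(\log n)/n$.*

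**Corollary 1.** *For independent fair bits, suppose an auditor answers whenever an estimate $l_{\max}$ of the resulting history is below $l_0$. If $l_{\max}\le\alpha\,l_p$ on all histories of SUM queries, where $\alpha\le l_0n/(41\log n)$, then an adversary learns $x_1$ with certainty.*

Indeed, every history arising in Theorem 1 then has $l_{\max}<l_0$.

## CHAPTER 5. DISCLOSING MANY RECORDS

### 5.1. Statement and Basic Idea

**Theorem 2.** *For independent fair bits and $\log^{10}n\le m\le n$, a deterministic polynomial-time adversary outputs $k=\Omega(\min\{n,m\log m\})$ prescribed records on every database. It uses two rounds of SUM queries, and every query set it can issue is safe. If $l_0\log n\to\infty$, one can take $k=n-o(n)$.*

Disjoint locks recover only about $m/\log(2/l_0)$ records. To do better, we let one locked *key* mask many *targets*. Changing the key then moves many sums at once, which ordinary blocks cannot hide well enough. The lower levels of the network smooth the block sums so that they can. The upper levels pack $\Theta(\log m)$ targets into each query.

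### 5.2. The Network

Fix integers $B\ge100$ and $\ell\ge1$, and set
$$g=\lceil\log B\rceil+1,\qquad\rho=\ell g,\qquad d=\rho^3,\qquad h=\lceil5\log\rho\rceil.$$
Take a complete binary tree with leaves at level 0 and root at level $h+\ell$. Each node $v$ owns a *cell* $C_v$ of records, and the cells are disjoint. A node at level $j$ has an output vector of length $d2^j$. Every cell contains three *filler* blocks of size $dB$, which appear in no output.

The cell of a leaf also contains $d$ blocks of size $B$, and its outputs are their sums. An internal node whose children have outputs $z',z''$ has outputs
$$z_a^+=z'_a+z''_a+s_a^+,\qquad z_a^-=z'_a-z''_a+s_a^-.\tag{4}$$
The terms $s_a^\pm$ come from its own cell, as follows.

- **Levels $1,\dots,h$.** Each $s_a^\pm$ is the sum of three fresh *pad* records.
- **Levels $h+1,\dots,h+\ell$.** Split the indices $a$ into groups of size $\rho$. Give each group $G$ a fresh key $\kappa_G$ and each index a fresh target $t_a$. For $a\in G$, put $s_a^+=t_a+\kappa_G$ and $s_a^-=0$.

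By induction, each root output has the form $\sum_v\pm(\text{sum over }E_v)$, where $E_v\subseteq C_v$ and there is one sign per node. Replace each negatively signed $E_v$ by $C_v\setminus E_v$ and take the union. Given the cell totals, this single SUM query is equivalent to that output.

**Algorithm 2** Recovering the targets

1. Ask for every cell total and, as just described, every root output.
2. In parallel, run Algorithm 1 on every key, with disjoint auxiliary records.
3. Descend $\ell$ levels from the root. At each node, $z_a^++z_a^--\kappa_G=2z'_a+t_a$ gives $t_a$ and $z'_a$, and then $z''_a=z'_a-z_a^-$.

**Lemma 3.** *For every fixed choice of the lock patterns, the queries of Algorithm 2 have $l_p\le15/B$.*

Appendix C proves Lemma 3 and deduces Theorem 2.

## CHAPTER 6. LIMITS ON EVERY ADVERSARY

**Theorem 3.** *Let the records be independent fair bits. Let $\mathcal T$ be the transcript between a compliant auditor and any adversary that asks only SUM queries.*

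(a) *If $m\le\log n/(20\log\log n)$, then $I(x_i;\mathcal T)\le n^{-1/20+o(1)}$ for every $i$.*

(b) *If $m\ge\log n$, then with probability at least $1-2/n$ the transcript determines only $O(m\log m)$ records.*

The proof is in Appendix D. Safety bounds an average over answers, and a Fourier estimate converts this into a bound for each individual answer. We then sum over the adversary's decision tree. The resulting loss, about $(m+\log n)^{O(m)}$, accounts for both parts.

## CHAPTER 7. OTHER DISCRETE PRIORS

Algorithm 1 uses the symmetry of a fair bit. The failure of the ideal auditor does not depend on that symmetry.

**Theorem 4.** *Let the records be i.i.d. with a fixed non-degenerate distribution on finitely many integers. For large $n$, a two-round adversary asking SUM queries outputs $x_1$ with probability $1-o(1)$, and every query set it can issue has $l_p<(\log n)^{80}/n$.*

The proof is in Appendix E. We build block sums that the answers usually identify but occasionally leave ambiguous. The adversary selects identified ones. On a fresh database, many of her selections are ambiguous.

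## CHAPTER 8. FINAL REMARKS

For the discrete priors considered here, tightening the estimate in ENTROPY-AUDITING toward $l_p$ leads to an auditor that an adaptive user defeats. We make no claim about whether the particular estimate of [1] admits our queries. Corollary 1 says that, for fair bits, any estimate that stops them must be very loose.

Normal data, which the experiments of [1] use, cannot show this effect with SUM queries. There the posterior variance depends on the queries alone. The adaptive mutual information is therefore an average of its values for the fixed query sets that occur.

Two questions remain open for fair bits. The value of $m$ at which a chosen record can first be disclosed lies between the orders $\log n/\log\log n$ and $\log n$. We also have not determined the number of recoverable records for $\log n\le m<\log^{10}n$.

## APPENDIX A. PROOF OF LEMMA 1

(a) This follows from the metric property, translation invariance and data processing.

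(b) Given $Y=b+\mathrm{Bin}(k)$, symmetry gives $\mu=2Y/(k+1)-1$. Hence $E\mu^2=1/(k+1)$.

(c) This is the subadditivity of $\chi^2$-information over symmetric channels; see Abbe and Boix-Adserà [12]. We include the calculation. Observe $Z+b\delta$ and $Z'+b\delta'$ separately, with posterior means $\mu_1,\mu_2$. Since $Z$ and $Z'$ are centrally symmetric, each $\mu_i$ has a symmetric law. Taking expectations under the product of the marginals, the divergence for the joint observation is
$$E\frac{(\mu_1+\mu_2)^2}{1+\mu_1\mu_2}.$$
If $|\mu_1\mu_2|<1$, averaging the integrand over the sign of $\mu_2$ gives
$$\frac{\mu_1^2+\mu_2^2-2\mu_1^2\mu_2^2}{1-\mu_1^2\mu_2^2}\le\mu_1^2+\mu_2^2.$$
If $|\mu_1\mu_2|=1$, the average is 1 and the same bound holds. Now apply data processing.

(d) Pair $Z$ with $Z+c+\delta$, pair $Z+c$ with $Z+\delta$, and use joint convexity.

(e) Let $p_j(y)=\Pr[Z+jc=y]$. The difference of the two laws is
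$$\tfrac18[(p_0-p_2)+2(p_1-p_3)+(p_2-p_4)].$$
Their sum is $\frac18(p_0+4p_1+6p_2+4p_3+p_4)$, which is at least
$$\tfrac18[(p_0+p_2)+4(p_1+p_3)+(p_2+p_4)].$$
By Cauchy–Schwarz, the squared difference divided by the sum is at most $\frac18\sum_{j=0}^2(p_j-p_{j+2})^2/(p_j+p_{j+2})$. Sum over $y$. ∎

## APPENDIX B. PROOF OF LEMMA 2

Block records leak at most $1/B$, even given $\kappa$. For the other records, let $R_0$ be the block sums of the last triangle. By (2) and (3), $Y_p$ is equivalent to
$$\pi,\qquad s'\bmod2,\qquad R_0+\lfloor s'/2\rfloor\eta,\qquad\big(R_j+(1-\pi_j)u_j\eta\big)_{j=1}^g.\tag{5}$$

Write $u_0=\kappa$. The vector $u=(u_0,\dots,u_g)$ is uniform and independent of $\pi$. Call an index $j$ *active* if $j=0$ or $\pi_j\ne p_j$. Let the record in question be $u_i$ or $u'_i$.

If $i$ is inactive, put $F=\{i\}$. Otherwise put $F=\{i,j\}$, where $j$ is the least active index in $\{1,\dots,g\}\setminus\{i\}$. This choice fails with probability at most $2^{1-g}\le1/B$, on an event determined by $\pi$. On that event we bound the information by one bit.

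Otherwise reveal $\pi$ and the unordered pair $\{u,u\oplus\mathbf 1_F\}$. If $i\ne0$, this reveals $\kappa$. Given this side information, the record is a fair bit that selects one member of the pair.

The two members give values of $s'$ that differ by $0$ or $\pm2$, so they have the same parity. The remaining coordinates of (5) are two translates of $(R_0,\dots,R_g)$. They differ in at most nine coordinates, by $\pm1$ in each. By (1) and Lemma 1(b, c), the conditional information is at most $9/B$. The total is at most $10/B$. ∎

## APPENDIX C. PROOFS OF LEMMA 3 AND THEOREM 2

### C.1. Smoothness of the Outputs

Let $Z_v$ list the outputs of $v$ and the totals of all cells in its subtree, with every key set to zero. Let $J_j$ be the largest value of $\sigma(Z_v,e)$ over nodes $v$ at level $j$ and unit vectors $e$ in output coordinates. Put $\varepsilon=1/(dB)$. Write $f$ for the unit vector of the total of $C_v$, and $F_1,F_2,F_3$ for the filler sums of $C_v$.

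At a leaf, $e=(e+f)-f$. A block absorbs the first shift and a filler absorbs the second, so $J_0\le1/B+\varepsilon$.

At an internal node, the children contribute $L(Z',Z'')$ to $Z_v$, where $L$ is linear and
$$L(e'_a,0)=e_a^++e_a^-,\qquad L(0,e''_a)=e_a^+-e_a^-.$$
Set $W=L(Z',Z'')+(F_1+F_2)f$. Then $Z_v$ is $W$ plus independent terms. For $\alpha,\beta\in\{0,\pm1\}$ and integer $|\gamma|\le2$, Lemma 1(a–c) gives
$$\sigma\big(W,L(\alpha e'_a,\beta e''_a)+\gamma f\big)\le(|\alpha|+|\beta|)J_{j-1}+|\gamma|\varepsilon.\tag{6}$$

*Pad levels.* The pads at $e=e_a^\pm$ contribute $\mathrm{Bin}(3)c$, where $c=e+f$. Since $2c=L(e'_a,\pm e''_a)+2f$,
$$\sigma(W,2c)\le2J_{j-1}+2\varepsilon.\tag{7}$$
Write $e=c-f$. Apply Lemma 1(e) to the shift $c$, and let $F_3$ absorb $-f$. This gives $J_j\le\frac34J_{j-1}+\frac74\varepsilon$. Hence
$$J_j\le(3/4)^j/B+7\varepsilon\qquad(0\le j\le h).\tag{8}$$

*Target levels.* The target $t_a$ contributes $\mathrm{Bin}(1)c$, where $c=e_a^++f$. We have
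$$e_a^++c=L(e'_a,e''_a)+f,\qquad e_a^+-c=-f,$$
$$e_a^-+c=L(e'_a,0)+f,\qquad e_a^--c=-L(0,e''_a)-f.$$
Lemma 1(d) and (6) give $J_j\le J_{j-1}+\varepsilon$. Now $(3/4)^h\le\rho^{-2}$, and $7+\ell\le\rho$ because $g\ge8$. Therefore
$$J_j\le\frac1{\rho^2B}+(7+\ell)\varepsilon\le\frac2{\rho^2B}\qquad(h\le j\le h+\ell).\tag{9}$$

### C.2. Proof of Lemma 3

Block records leak at most $1/B$. For an auxiliary record of a lock, reveal all records that are not auxiliary to that lock. Lemma 2 bounds the leak by $10/B$.

For a pad at a node $v$ of level $j$, reveal all keys and all records outside the cells of its subtree. The answers are then a function of $Z_v$. Use a second pad at the same coordinate as noise. By (1), Lemma 1(d) with $\delta=c$, (7) and (8), the leak is at most $J_{j-1}+\varepsilon\le2/B$.

Finally, consider the key $\kappa$ or a target of a group $G$ at a node $v$ of level $j$. Let $\Xi$ consist of:

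- the bits $\omega_a=t_a\oplus\kappa$ for $a\in G$;
- all other keys, the other targets in $C_v$, and $F_3$;
- all records outside the cells of the subtree, except the auxiliary records of the lock on $\kappa$.

The record in question is independent of $\Xi$, and given $\Xi$ it is equivalent to $\kappa$. Given $\Xi$, the answers are a function of the answers $Y_p$ of this lock and of $W+\kappa\delta$, where
$$\delta=\sum_{a\in G:\,\omega_a=0}L(e'_a,e''_a)+\gamma f,\qquad\gamma=1+\sum_{a\in G}(1-2\omega_a).$$
This shift moves at most $\rho$ outputs of each child, and $|\gamma|\le\rho+1$. By Lemma 1(a, c) and (9),
$$\sigma(W,\delta)\le2\rho^2J_{j-1}+(\rho+1)^2\varepsilon\le5/B.$$
The two observations $Y_p$ and $W+\kappa\delta$ are independent given $(\kappa,\Xi)$. Their joint information about $\kappa$ is thus at most the sum of their separate informations, which is at most $10/B+5/B$. ∎

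### C.3. Proof of Theorem 2

Each level has $w=d2^{h+\ell}$ outputs in total, so there are $w\ell/2$ targets. There are $wB$ records in the output blocks of the leaves, fewer than $6wB$ filler records, and $3wh$ pads. There are $w/(2g)$ keys, and each key with its lock uses $1+2g+3(g+1)B\le4gB$ records. Hence at most $w(9B+3h)$ records are not targets, and the fraction of targets is at least
$$\frac{\ell}{\ell+18B+6h}.\tag{10}$$

Choose $B=\lceil100/l_0\rceil$ and $\ell=\lfloor0.1\log m\rfloor$. Since $m\ge\log^{10}n$, we have $g\le\log n\le m^{0.1}$ and $\rho\le\log^2n$. Thus
$$w\le2\rho^82^\ell\le2\ell^8m^{0.9},\qquad h\le10\log\log n+1=O(\ell).$$
One network with its locks therefore uses $O(wB\ell)=O(n\ell^9m^{-0.1})=o(n)$ records.

Cover $n-o(n)$ records by disjoint copies, and run Algorithm 2 on all of them in parallel. The copies are independent, so Lemma 3 gives $l_p\le15/B<l_0$ for every possible query set.

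The fraction (10) is $\Omega(\min\{1,l_0\log m\})$, which gives the stated $k$. If $l_0\log n\to\infty$, then $\ell\sim0.1\log n$ while $B$ and $h$ are $o(\log n)$, so (10) tends to 1. Relabeling the records makes any prescribed set of this size the targets. ∎

## APPENDIX D. PROOF OF THEOREM 3

### D.1. One Safe Query Set

Let $A$ be the matrix of a safe set of $r$ linearly independent queries, with columns $a_j$. Let $P$ be the orthogonal projection onto its row space.

We begin with the standard linear-estimation bound. Put $\xi=2x-\mathbf1$ and $\mu=E[\xi_i\mid Ax]$. Since $P\xi$ is a function of $Ax$,
$$P_{ii}=E[\mu\,(P\xi)_i]\le\sqrt{E\mu^2\cdot P_{ii}}.$$
By (1), $P_{ii}\le E\mu^2<2l_0$, and so $r=\operatorname{tr}P<2m$. The same calculation shows that any nonempty query forces $l_p\ge1/(2n)$, as claimed in Chapter 1.

A unit vector $y$ in the row space has $y_i^2\le P_{ii}$. Hence deleting at most $n/(2m)$ columns preserves the rank of $A$.

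Suppose $m\le n^{1/3}$ and $|S|\le n/(4m)$. We can greedily choose $b=\lfloor n/(8m^2)\rfloor$ disjoint column bases outside $S$. Define
$$\phi_S(\theta)=\prod_{j\notin S}|\cos\pi\langle a_j,\theta\rangle|.$$
Following Ferber, Jain and Zhao [13], we apply Hölder's inequality over the bases. A nonsingular integer matrix preserves uniform measure on the torus, and $\cos\pi t\le e^{-\pi^2t^2/2}$ for $|t|\le1/2$. Therefore
$$\int_{[0,1]^r}\phi_S^{1/2}\le\Big(\int_0^1|\cos\pi t|^{b/2}dt\Big)^r\le\Big(\frac2{\sqrt{\pi b}}\Big)^r\le\Big(\frac{5m}{\sqrt n}\Big)^r.\tag{11}$$

### D.2. The Decision Tree

Reveal and fix the coins of both parties. This can only increase the quantities to be bounded. Denials and linearly dependent queries are determined by the preceding history, so we discard them. What remains is a decision tree of depth less than $2m$. It has at most $(n+1)^{2m}$ leaves, and at most that many internal nodes. Each leaf has a safe matrix $A$ and an answer vector $y$, and is reached exactly when $Ax=y$.

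Put $M=\max\{m,\log n\}$. Call a leaf *typical* if each answer on its path is within $2M\sqrt n$ of half the query size. By Hoeffding's inequality and a union bound over the internal nodes, the atypical leaves have total probability at most $2(n+1)^{2m}e^{-8M^2}\le1/n$.

At most $5M\sqrt n$ children of any node lead to typical leaves. Kraft's inequality gives $\sum_{\text{typical}}(5M\sqrt n)^{-r}\le1$, where $r$ is the depth of the leaf. Hence
$$\sum_{\text{typical}}(5m/\sqrt n)^r\le\Gamma,\qquad\Gamma=(5M)^{4m}.\tag{12}$$

*Part (a).* Fix $i$ and a leaf $(A,y)$. Let $p_0,p_1$ be the laws of $Ax$ given $x_i=0,1$, and let $D$ be their total variation distance. Safety gives $D\le\sqrt{2l_0}$. Both Fourier transforms have modulus $\phi_{\{i\}}$, so
$$|\hat p_0-\hat p_1|\le2\min\{D,\phi_{\{i\}}\}\le2\sqrt{D\,\phi_{\{i\}}}.$$
Fourier inversion and (11) give
$$\tfrac12|p_0(y)-p_1(y)|\le(2l_0)^{1/4}(5m/\sqrt n)^r.$$
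Sum over the leaves using (12). The laws of the transcript given $x_i=0,1$ are within total variation distance $(2l_0)^{1/4}\Gamma+1/n$. By (1), this also bounds the mutual information. Finally, $(2l_0)^{1/4}\le n^{-1/4+o(1)}$ and $\Gamma\le n^{1/5+o(1)}$.

*Part (b).* A leaf that determines $k$ records has probability at most $2^{-k}$. If $m>n^{1/3}$, take $k=\lceil2m\log(n+1)+\log n\rceil=O(m\log m)$ and sum over all leaves.

If $m\le n^{1/3}$, take $k=\lceil\log(n\Gamma)\rceil$. This is $O(m\log m)$ and at most $n/(4m)$. Suppose a leaf determines a set $S$ of $k$ records. Reaching it requires prescribed values of both $x_S$ and $\sum_{j\notin S}a_jx_j$. By Fourier inversion and (11), its probability is at most
$$2^{-k}\int\phi_S\le2^{-k}(5m/\sqrt n)^r.$$
By (12), all such leaves together have probability at most $2^{-k}\Gamma+1/n\le2/n$. ∎

## APPENDIX E. PROOF OF THEOREM 4

After an affine change of values, the support has minimum 0 and greatest common divisor 1. It lies in $[0,2^k)$ for a constant $k$. Use blocks of size $B=\lfloor n/\ln^{27}n\rfloor$, and let $V=\Theta(B)$ be the variance of a block sum.

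**Two standard tools.** By the local limit theorem [14, Chapter VII], the point probabilities of a block sum are uniformly within $O(1/B)$ of the normal density with the same mean and variance. With Hoeffding's tail bound, this puts the block sum within total variation distance $O(B^{-1/2}\log B)$ of the rounded normal variable.

The second tool is the Bernoulli part decomposition [15]. Suppose $S$ and $S+\lambda$ have total variation distance $1-\beta$. Then we can realize
$$S=S^\circ+\zeta b\lambda,\tag{13}$$
where $\zeta\in\{0,1\}$ has mean $\beta$, and $b$ is a fair bit independent of $(S^\circ,\zeta)$. Indeed, $q(y)=\min\{\Pr[S=y],\Pr[S=y+\lambda]\}$ has mass $\beta$, and $\frac12(q(y)+q(y-\lambda))\le\Pr[S=y]$.

The sum of a suitable constant number of records has two consecutive values in its support. Split a block into such groups and apply (13) to each with $\lambda=1$. Conditionally, the block sum $R$ is a translate of $\mathrm{Bin}(T')$, where $T'$ is binomial with mean $\Omega(B)$. Convexity and Lemma 1(b) give
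$$\sigma(R,1)\le E\frac1{T'+1}=O(1/B).\tag{14}$$

**Chains.** An *$a$-chain* on a set with sum $s$ consists of $a$ triangles. The first is on that set, and each later one is on the first block of its predecessor. By (2), two integer vectors $(s,R_1,\dots,R_a)$ give the same answers exactly when they differ by an integer multiple of
$$\lambda_a=\big((-2)^a,\,(-2)^{a-1}\eta,\,\dots,\,\eta\big),\qquad\|\lambda_a\|^2=2\cdot4^a-1.$$
In particular, the answers determine $s\bmod2^a$.

Take the least $a$ for which $\tau^2=\|\lambda_a\|^2/V$ is at least $20\ln\ln n$. Then $a=O(\log n)$ and $\tau^2\le100\ln\ln n$. Put $g=\lceil e^{\tau^2/4}\rceil\le\ln^{25}n+1$.

**The attack.** In the first round, ask $2g$ disjoint $a$-chains, each on a fresh block. Let $S$ be the vector of the $3a+1$ block sums of one chain. It is within total variation distance $n^{-1/3}$ of a rounded normal vector with covariance $VI$. Define
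$$\Theta=\langle S-ES,\lambda_a\rangle/\|\lambda_a\|^2.$$
Its normal counterpart has variance $\tau^{-2}$, and rounding changes it by $o(1)$. Hence
$$\Pr[|\Theta|\le1/4]\to1,\qquad\Pr[|\Theta|\ge3/4]\le e^{-0.27\tau^2}.$$

The candidates for $S$ consistent with the answers have values of $\Theta$ that differ by integers. Call the chain *clear* if some candidate has $|\Theta|\le1/4$. This candidate is correct unless the true $|\Theta|$ is at least $3/4$. Since $2ge^{-0.27\tau^2}\to0$, with probability $1-o(1)$ at least $g$ chains are clear and all clear chains are decoded correctly.

Choose $g$ clear chains, or any $g$ chains if there are too few. From each, take the first block of its last triangle. In the second round, ask a $k$-chain on the union of these blocks and $\{x_1\}$. Subtracting the decoded sums gives $x_1\bmod2^k$, and hence $x_1$. The $O(\ln^{26}n)$ blocks used fit in the database.

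**Safety.** Fix any choice of $g$ chains. By independence and symmetry, a block record leaks at most $H(R)/B=O((\log B)/B)$. It remains to treat $x_1$.

Apply (13) to every first-round chain with $\lambda=\lambda_a$. Writing $\Phi$ for the standard normal distribution function, the normal approximation gives
$$\beta\ge2\Phi(-\tau/2)-2n^{-1/3}\ge e^{-\tau^2/7}.$$
Reveal all the pairs $(S^\circ,\zeta)$. They are independent of $x_1$, and they fix the first-round answers. The set used in the second round now has sum $x_1+\mathrm{Bin}(T)$ plus a known constant, where $T$ counts the chosen chains with $\zeta=1$.

The variable $T$ is binomial with mean $g\beta\ge(\ln n)^{15/7}$. So $T\ge\ln^2n$ except with probability at most $1/n$. In that case $\mathrm{Bin}(T)\bmod2^k$ is within $1/n$ of uniform, since its nontrivial Fourier coefficients have modulus at most $\cos^T(\pi/2^k)$.

For any two values of $x_1$, we can therefore couple the two sums to be congruent modulo $2^k$, except with probability $2/n$. The two sums differ by $O(g)$. When they are congruent, this difference is equivalent to shifting the $3k$ block sums of the last chain by a vector of $\ell_1$-norm $O(g)$. By Lemma 1(a), (14) and convexity, the two laws of the answers have $\Delta=O(g^2/B)$.

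Let $\nu_j=\Pr[x_1=j]$, let $P_j$ be these conditional laws, and put $\bar P=\sum_j\nu_jP_j$. For $j\ne j'$ in the support, $\bar P\ge\nu_{\min}(P_j+P_{j'})$. Bounding relative entropy by $\chi^2$, the conditional information is at most
$$\log e\sum_{j,j'}\nu_j\nu_{j'}\sum_y\frac{(P_j(y)-P_{j'}(y))^2}{\bar P(y)}=O(g^2/B).$$
The event $T<\ln^2n$ adds $O(1/n)$. Since $H(x_1)$ is a positive constant, $l_p=O((\ln n)^{77}/n)$. ∎
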